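# Enforcing the Inequalities of Hyperstars and Other Simple Conflict Subhypergraphs without Finding Them

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cutting planes for binary integer programs are often obtained by locating a special subhypergraph of the conflict hypergraph. For large classes of subhypergraphs, a single relaxation is shown to satisfy the valid inequalities of all members at once. Every program with $n$ variables has a linear relaxation of size $2^{O(k^2\log M\log^3 n)}$, with auxiliary variables, that implies all inequalities of every subhypergraph whose edges have at most $k$ vertices and whose solutions have a decision diagram of width at most $M$ in some variable order. For multiple knapsack programs and subhypergraphs without complemented variables, such a relaxation can be constructed within the same bound. Two further relaxations are constructed from an explicit list of conflict edges of arbitrary sizes. A linear program of quasi-polynomial size implies the integer hull of every knapsack constraint whose minimal covers are listed. A semidefinite program of polynomial size implies every hyperstar inequality whose edges are listed, and any point violating such an inequality can be cut off in polynomial time. Linear programs need superpolynomial size in the worst case, even for these hyperstars.

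**Keywords**—Conflict hypergraphs, Hyperstars, Extended formulations, Decision diagrams, Integer programming

## 1. INTRODUCTION

A general binary integer program (GBIP) maximizes a linear function over $P=\{x\in\{0,1\}^n: Ax\le b\}$, where $A$ and $b$ are rational. Write $P^{BIP}=conv(P)$. A relaxation is a convex set containing $P^{BIP}$. A linear or semidefinite formulation of a relaxation is a system, possibly with auxiliary variables, whose solutions project onto it. The size of a formulation is its number of variables and constraints. All logarithms are to base 2.

Many valid inequalities of $P^{BIP}$ come from conflicts, which are partial assignments that no feasible point extends. The usual method is to describe a pattern of conflicts, derive an inequality from it, and then search for copies of the pattern (Padberg (1973), Atamtürk et al. (2000), Easton et al. (2003)). Hooker and Easton (2007) introduced the hyperstar pattern. They asked how hyperstar inequalities can be found efficiently in a GBIP, and which other subhypergraphs give valid inequalities. The search is the difficult step. Exact separation is *NP*-hard for cliques (Grötschel et al. (1988)) and for $(1,k)$-configurations (Del Pia et al. (2021)).

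For cliques the search can be avoided. All clique inequalities are satisfied by the theta body (Grötschel et al. (1988)), and also by a linear formulation of size $n^{O(\log n)}$ due to Yannakakis (1991), which Aprile and Faenza (2020) made constructive. A few other families can be treated in this way. Castro-Silva et al. (2023) handle the hypercliques of $k$-uniform hypergraphs for fixed $k$. Moment relaxations are exact on sets of variables of which few can equal 1 (Laurent (2003), Karlin et al. (2011)). Lift-and-project methods capture packing inequalities whose supports have bounded treewidth (Bienstock and Ozbay (2004)) and covering inequalities of bounded pitch (Bienstock and Zuckerberg (2004), Fiorini et al. (2021)). Eisenbrand et al. (2026) approximate the Gomory closure of packing problems by linear formulations.

This paper shows that Yannakakis's theorem is an instance of a much more general fact. The subhypergraphs need no prescribed shape, and their inequalities may have arbitrary coefficients. There are three main results.

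1. One linear formulation of size $2^{O(k^2\log M\log^3n)}$ implies the integer hull of every subhypergraph with edges of size at most $k$ that has a decision diagram of width at most $M$, in any variable order (Theorem 4.1). This is an existence result for arbitrary GBIPs. It is constructive for multiple knapsack programs and subhypergraphs without complemented variables.
2. From a list of $N$ edges of any sizes, a linear formulation of quasi-polynomial size can be constructed that implies the integer hull of every sublist decided by a branching tree of polynomial size (Theorem 3.3). This includes the minimal covers of any knapsack constraint, even an unknown one.
3. For hyperstars whose edges are listed, a semidefinite formulation of size polynomial in $n$ and $N$ suffices, with no bound on the edge size (Theorem 5.1). It gives a polynomial-time cutting plane routine, and so answers the first question of Hooker and Easton for listed conflicts.

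Each subhypergraph in these results is easy to handle on its own. The difficulty is that exponentially many of them may overlap in one conflict hypergraph, each with its own tree or variable order.

Section 2 contains the definitions. Section 3 proves the central lemma and the second result. Section 4 treats decision diagrams. Section 5 treats hyperstars and gives lower bounds, and Section 6 states some open questions.

## 2. CONFLICT HYPERGRAPHS

Let $V=\{1,\dots,n,\bar1,\dots,\bar n\}$, where $i$ and $\bar i$ are complements of each other. Put $a_i(x)=x_i$ and $a_{\bar i}(x)=1-x_i$. A point $x$ *activates* a set $\alpha\subseteq V$ if $a_u(x)=1$ for all $u\in\alpha$. A *fixing* is a subset of $V$ with no complementary pair. The points of $[0,1]^n$ that activate a fixing $\alpha$ form a face $Q(\alpha)$ of the cube.

A *conflict* is a subset of $V$ that no point of $P$ activates. The edges of the conflict hypergraph $H_k$ of Hooker and Easton (2007) are the fixings of size $k$ that are conflicts. A *list* is an explicitly given set $E$ of $N\ge1$ such edges, possibly of different sizes.

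The *solutions* of a set $F$ of fixings are the binary points that activate no member of $F$. Their convex hull is denoted by $P^F$. If $F$ consists of conflicts, then $P^{BIP}\subseteq P^F$. A relaxation contained in $P^F$ satisfies every inequality that can be deduced from $F$. Subhypergraphs are never required to be induced.

Let $L$ and $B$ be disjoint sets whose union is a fixing, with $|L|=l\ge 0$ and $|L\cup B|=m$, and let $l<k\le m$. The *hyperstar* with hub $L$ and blades $B$ consists of all $k$-sets $e$ with $L\subseteq e\subseteq L\cup B$. With $s=k-l$ and $p=m-k$, its inequality is

$$
(p+1)\sum_{u\in L}a_u(x)+\sum_{u\in B}a_u(x)\le (p+1)l+s-1. \tag{1}
$$

The edges of the hyperstar are exactly the minimal covers of (1). Cliques are the case $l=0$, $k=2$. Nothing is lost by excluding complementary blades, since they could occur only when $s=1$, and then (1) is a sum of the inequalities of single edges.

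A set $\alpha\subseteq V$ *settles* a fixing $e$ if $\alpha$ contains the complement of a vertex of $e$. It settles $F$ if it settles every member of $F$. If a fixing $\alpha$ settles $F$, then $Q(\alpha)\subseteq P^F$.

A *conflict test* is a family $\mathcal C$ of conflicts that is closed under supersets and contains every set with a complementary pair. The *list test* consists of the sets that contain a listed edge or a complementary pair. The *exact test* consists of all conflicts.

A *branching tree under* a fixing $\alpha$ has its root labeled $\alpha$. An internal node labeled $\beta$ has two children, labeled $\beta\cup\{u\}$ and $\beta\cup\{\bar u\}$, where $u,\bar u\notin\beta$. One of these two branches is designated *paid*.

Given a test $\mathcal C$ and an integer $d\ge1$, call $F$ *$d$-simple under $\alpha$* if there is such a tree in which

i) every leaf label belongs to $\mathcal C$ or settles $F$, and

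ii) every path from the root has at most $d$ paid branches.

When $\alpha=\emptyset$, $F$ is just called $d$-simple. The parameter $d$ corresponds to the decision tree rank of Ehrenfeucht and Haussler (1989).

Three elementary properties will be used.

- A tree with $r$ leaves needs at most $\log r$ paid branches per path: always pay for the child with fewer leaves.
- A set that is $d$-simple under $\alpha$ is $d$-simple under every fixing $\beta\supseteq\alpha$: omit the queries that $\beta$ answers.
- The union of a $d_1$-simple set and a $d_2$-simple set is $(d_1+d_2)$-simple: attach the second tree to each leaf of the first.

**Example 2.1:** The edges $\{1,\bar2,3\}$, $\{1,\bar2,4\}$ and $\{1,3,4\}$ form a hyperstar with hub $\{1\}$ and inequality

$$2x_1-x_2+x_3+x_4\le2.$$

Branch first on $x_1$, paying for $x_1=0$, which settles all three edges. When $x_1=1$, query the blades in turn, pay whenever one is active, and stop at the second active blade. Thus the hyperstar is 2-simple for the list test. The same tree works for any number of blades when $s=2$.

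## 3. SIMPLE SUBHYPERGRAPHS

The following dichotomy is the basis of the linear formulations. Either a small disjunction settles half of the edges, or a few sets of half the size contain all of the simple subhypergraphs. Repeated halving is the idea behind Yannakakis's (1991) argument for cliques. The walk in Case 2 is related to the size-width argument for tree-like resolution of Ben-Sasson and Wigderson (2001).

In Lemmas 3.1 and 3.2, $P$ may be any subset of $\{0,1\}^n$, and $E$ may be any set of fixings, whether or not they are conflicts. Fix a test $\mathcal C$ and an integer $d\ge1$, and put $D=(2n+1)^d$.

**Lemma 3.1.** For every fixing $\alpha$ and every nonempty $E$, one of the following exists, with $r\le D$.

(a) Fixings $\beta_1,\dots,\beta_r\supseteq\alpha$, each settling at least half of $E$, such that $P\cap Q(\alpha)\subseteq\bigcup_jQ(\beta_j)$. Here $r=0$ is allowed.

(b) Sets $E_1,\dots,E_r\subseteq E$, with $r\ge1$ and $|E_j|\le|E|/2$, such that every $F\subseteq E$ that is $d$-simple under $\alpha$ is contained in some $E_j$.

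One of these can be computed with a number of operations and membership queries to $\mathcal C$ that is polynomial in $D$ and $|E|$.

**Proof.** Call a subset of $V$ *short* if it has at most $d$ vertices. There are at most $D$ short sets. Maintain a family $\Gamma$ of short sets, initially empty. For a short set $f$, define its closure with respect to the current $\Gamma$ by

$$
cl(f)=\alpha\cup f\cup\{\bar u: g\cup\{u\}\in\Gamma\text{ for some }g\subseteq f\}.
$$

Repeat the following step as long as possible. Choose a short set $f\notin\Gamma$ such that $cl(f)$ belongs to $\mathcal C$ or settles at least half of $E$. If $cl(f)\notin\mathcal C$, record the fixing $cl(f)$. Then insert $f$ into $\Gamma$.

The process stops after at most $D$ steps, and there are two cases.

Case 1. Suppose $\emptyset\in\Gamma$ at the end. Every $x\in P\cap Q(\alpha)$ then activates some member of $\Gamma$. Let $f$ be the earliest inserted member that $x$ activates, and consider the moment just before its insertion.

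If $g\subseteq f$ and $g\cup\{u\}\in\Gamma$ at that moment, then $x$ activates $g$ but not $g\cup\{u\}$. Hence $x$ activates $\{\bar u\}$. It follows that $x$ activates $cl(f)$. So $cl(f)$ is not a conflict, and it was recorded. The recorded fixings therefore satisfy (a).

Case 2. Suppose $\emptyset\notin\Gamma$ at the end, and take closures with respect to the final $\Gamma$. For each short $f\notin\Gamma$, let $E_f$ be the set of members of $E$ settled by $cl(f)$. Since the process has stopped, $cl(f)\notin\mathcal C$ and $|E_f|<|E|/2$.

Let $F\subseteq E$ be $d$-simple under $\alpha$. Walk down its tree, starting with $f=\emptyset$. At an internal node, let $u$ be the vertex added by the paid branch. If $f\cup\{u\}\notin\Gamma$, take the paid branch and add $u$ to $f$. Otherwise take the other branch and leave $f$ unchanged.

The set $f\cup\{u\}$ is always short, because it consists of the paid vertices on a path of the tree. Also, $f\notin\Gamma$ throughout. The label of the leaf reached consists of $\alpha$, the final $f$, and vertices $\bar u$ for which $g\cup\{u\}\in\Gamma$ with $g\subseteq f$. This label is therefore contained in $cl(f)$.

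As $cl(f)\notin\mathcal C$, the label is not in $\mathcal C$. Thus it settles $F$, and $F\subseteq E_f$. The sets $E_f$ satisfy (b). ∎

The dichotomy gives a way to strengthen relaxations. Suppose that a polytope $R(\alpha)$ is given for every fixing $\alpha$, with

$$P\cap Q(\alpha)\subseteq R(\alpha)\subseteq Q(\alpha). \tag{2}$$

Set $R(\alpha,\emptyset)=R(\alpha)$. For nonempty $E$, apply Lemma 3.1 and define

$$
R(\alpha,E)=
\begin{cases}
conv\bigcup_j R(\beta_j,E'_j)&\text{in case (a)},\\[2pt]
\bigcap_j R(\alpha,E_j)&\text{in case (b)},
\end{cases}
\tag{3}
$$

where $E'_j$ is the set of members of $E$ not settled by $\beta_j$.

**Lemma 3.2.** The polytopes $R(\alpha,E)$ again satisfy (2). If $F\subseteq E$ is $d$-simple under $\alpha$, then

$$
R(\alpha,E)\subseteq conv\bigcup\{R(\beta):\beta\supseteq\alpha\text{ is a fixing that settles }F\}. \tag{4}
$$

If $E\neq\emptyset$ and each $R(\beta)$ has a linear formulation of size at most $\sigma$, then $R(\alpha,E)$ has one of size $O\big((\sigma+n)D^{1+\log|E|}\big)$.

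**Proof.** The first two statements are proved by induction on $|E|$. Both are clear when $E=\emptyset$. Property (2) passes through the intersection in (3). It passes through the union because the faces $Q(\beta_j)$ cover $P\cap Q(\alpha)$.

For (4), in case (b) apply the induction hypothesis to a set $E_j\supseteq F$. In case (a), the set $F\cap E_j'$ is $d$-simple under $\beta_j$. Every extension of $\beta_j$ that settles $F\cap E'_j$ settles $F$. Hence each $R(\beta_j,E_j')$ lies in the right-hand side of (4), and so does the convex hull of their union.

The recursion tree of (3) has depth at most $1+\log|E|$, and each node has at most $D$ children. Following Balas (1998), attach a vector $(\lambda,x)$ to every node and impose these constraints.

- At a union node, the vector is the sum of the children's vectors.
- At an intersection node, it equals each child's vector.
- At a node $R(\beta,\emptyset)$, impose $0\le x_i\le\lambda$ for all $i$, together with the formulation of $R(\beta)$ with its constant terms multiplied by $\lambda$.

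By induction, the system below a node whose polytope is $K$ projects onto $\{(\lambda,\lambda x):\lambda\ge0,\ x\in K\}\cup\{0\}$. This holds also when $K$ is empty. Setting $\lambda=1$ at the root gives the formulation. ∎

**Theorem 3.3.** Given a GBIP, a list $E$ of $N$ edges and an integer $d\ge1$, one can construct a linear formulation of a relaxation $R$ such that

$$R\subseteq P^F\quad\text{for every }F\subseteq E\text{ that is }d\text{-simple for the list test}.$$

The size and the construction time are at most $(2n+1)^{O(d\log 2N)}$ times a polynomial in the input length.

**Proof.** Take $R(\alpha)=\{x\in Q(\alpha):Ax\le b\}$ and $R=R(\emptyset,E)$. If $\beta$ settles $F$, then $R(\beta)\subseteq Q(\beta)\subseteq P^F$. The result follows from Lemmas 3.1 and 3.2. ∎

The construction does not use the trees, which appear only in the analysis. The next result gives two classes to which it applies. Part (a) is the standard lexicographic argument for threshold functions (see Peled and Simeone (1985)). Part (b) uses the frequent-variable argument of Ehrenfeucht and Haussler (1989) and Fredman and Khachiyan (1996).

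**Corollary 3.4.** Let $U$ be a fixing, and let $F\subseteq E$ consist of subsets of $U$. The relaxation of Theorem 3.3 is contained in $P^F$ in each of the following cases.

(a) $F$ is the set of all minimal covers of a constraint $\sum_{u\in U}c_ua_u(x)\le\gamma$ with $c>0$ and $\gamma\ge0$, and $d\ge\log(nN+1)$.

(b) At most $M$ subsets of $U$ are maximal among those containing no edge of $F$, and $d\ge1+\log(N+M)\ln(NM)$.

**Proof.** It suffices to show that $F$ is $d$-simple.

(a) Query the vertices of $U$ in order of nonincreasing weight. Stop if the active weight exceeds $\gamma$, since the label then contains an edge of $F$. Stop also if the active and unqueried weights together are at most $\gamma$, since the label then settles $F$.

At an internal node, add unqueried vertices in order to the active set until its weight first exceeds $\gamma$. The last vertex added is the lightest in this set, so the set is a minimal cover. This cover and the depth of the node determine the node. Hence the tree has at most $nN$ internal nodes and $nN+1$ leaves.

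(b) For each maximal edge-free set $W\subseteq U$, call $\{\bar u:u\in U\setminus W\}$ a *term*. Every binary point activates an edge of $F$ or a term, and every term settles every edge of $F$. At a node labeled $\beta$, call an edge or term *live* if $\beta$ does not settle it. If no edge is live, $\beta$ settles $F$. If no term is live, $\beta\cap U$ lies in no $W$ and so contains an edge. In either event the node is a leaf.

Otherwise, every binary point of $Q(\beta)$ activates a live edge or a live term. So the sum of $2^{-|h\setminus\beta|}$ over all live edges and terms $h$ is at least 1. Some live $h$ therefore has $|h\setminus\beta|\le\ell$, where $\ell=\log(N+M)$.

Each live set of the other kind contains the complement of a vertex of $h\setminus\beta$. Thus some $u\in h\setminus\beta$ settles at least a fraction $1/\ell$ of them. Branch on the variable of $u$ and pay for $u$.

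The product of the numbers of live edges and live terms starts at no more than $NM$ and never increases. It is at least 1 at internal nodes, and each paid branch multiplies it by at most $1-1/\ell$. So a path has at most $1+\ell\ln(NM)$ paid branches. ∎

For lists of polynomial length, part (a) gives size $2^{O(\log^3n)}$, apart from the polynomial factor in the input length. The constraint in (a) need not be a row of $Ax\le b$, and its covers may come from many different rows. Every facet of its knapsack polytope is nevertheless implied. Multiplying $d$ by $r$ gives the joint integer hull of any $r$ such constraints.

## 4. DECISION DIAGRAMS

Let $I$ be an ordered set of variables and $Z\subseteq\{0,1\}^I$. For an assignment $\xi$ to an initial segment of $I$, let $Z_\xi$ be its set of completions in $Z$. The set $Z$ has *width at most $M$* if, for every initial segment, at most $M$ distinct nonempty sets $Z_\xi$ occur. This is the width of the reduced exact decision diagram of $Z$.

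A hypergraph has width at most $M$ if its solution set does in some variable order. For example, a clique has width at most 2, and a hyperstar has width at most $s+1$. A known diagram yields a formulation and cutting planes for its own solution set (Becker et al. (2005), Bergman et al. (2016)). The next theorem handles all subhypergraphs and all orders simultaneously. It uses no list, and it includes conflicts that are not covers of any single row.

**Theorem 4.1.** Let $n,M\ge2$ and $k\ge1$. Every GBIP has a relaxation $R$, with a linear formulation of size

$$2^{O(k^2\log M\log^3n)},$$

such that $R\subseteq P^F$ for every $F\subseteq E(H_1)\cup\dots\cup E(H_k)$ of width at most $M$.

If $A\ge0$ and the containment is required only for $F$ without barred vertices, such a formulation can be constructed in time $2^{O(k^2\log M\log^3n)}$ times a polynomial in the input length.

**Proof.** Let $\mathcal G$ be the family of nonempty fixings with at most $k$ vertices, so that $|\mathcal G|\le(2n+1)^k$. Introduce a binary variable $w_g$ for each $g\in\mathcal G$, and identify $x_i$ with $w_{\{i\}}$. Put

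$$w_g(x)=\prod_{u\in g}a_u(x),\qquad \hat P=\{w(x):x\in P\}.$$

Section 3 will be applied to $\hat P$, with the exact test and $d=\lfloor\log M\rfloor+1$. In this proof, $\alpha$ and $\beta$ are fixings of the $w$ variables, and

$$P_\alpha=\{x\in P:w(x)\in Q(\alpha)\}.$$

Let $\hat E$ consist of all fixings of the form $\{w_g=1,\ w_h=1\}$ with $g\ne h$. Such a pair is settled by fixing $w_g$ or $w_h$ to 0.

Let $R_0(\alpha)$ be the smallest face of $[0,1]^{\mathcal G}$ that contains $\hat P\cap Q(\alpha)$. It is empty when $P_\alpha$ is empty. For $t\ge1$, let $R_t(\alpha)$ be the polytope $R(\alpha,\hat E)$ of (3), built from the family $R_{t-1}$. All these families satisfy (2). Since $R_0(\beta)\subseteq R_0(\alpha)$ for $\beta\supseteq\alpha$, repeated use of (4) with $F=\emptyset$ gives

$$R_t(\alpha)\subseteq R_0(\alpha). \tag{5}$$

*Claim.* Let $I$ be an ordered set of original variables with $1\le|I|\le2^t$. Let $F$ be a set of fixings on $I$, each with at most $k$ vertices, whose solution set $Z\subseteq\{0,1\}^I$ has width at most $M$. If $x_I\in Z$ for every $x\in P_\alpha$, then $x_I\in conv(Z)$ at every point of $R_t(\alpha)$.

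The claim is proved by induction on $t$. If $P_\alpha=\emptyset$ or $|I|=1$, it follows from (5). Otherwise split $I$ into a nonempty initial segment $X$ and a nonempty remainder $Y$, each of size at most $2^{t-1}$. For $e\in F$, let $e_X$ and $e_Y$ be its parts on $X$ and $Y$. Define

$$S=\big\{\{w_{e_X}=1,\ w_{e_Y}=1\}: e\in F,\ e_X\ne\emptyset,\ e_Y\ne\emptyset\big\}\subseteq\hat E.$$

Step 1. *The set $S$ is $d$-simple under $\alpha$.*

Group the assignments to $X$ according to their sets of completions. This writes $Z$ as a union of at most $M$ nonempty products $G_j\times J_j$, with $G_j\subseteq\{0,1\}^X$ and $J_j\subseteq\{0,1\}^Y$. Say that a product *forbids* a fixing $g$ on $I$ if none of its points activates $g$. For each pair in $S$, every product forbids $e_X$ or $e_Y$. Otherwise one of its points would activate $e$.

At a node labeled $\beta\supseteq\alpha$, call a product *live* if it forbids no $g$ for which $\beta$ fixes $w_g=1$. If $x\in P_\beta$, then $x_I\in Z$, and the product containing $x_I$ is live. So if no product is live, $\beta$ is a conflict and the node is a leaf. The node is also a leaf if $\beta$ settles $S$.

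At any other node, choose a pair in $S$ that $\beta$ does not settle. One of its two sets, say $g$, is forbidden by at least half of the live products. The variable $w_g$ is not fixed to 0, since the pair is unsettled. It is not fixed to 1, since a live product forbids $g$. Branch on $w_g$ and pay for $w_g=1$. Each paid branch at least halves the number of live products, so a path has at most $d$ paid branches.

By (4), it remains to prove that $x_I\in conv(Z)$ on $R_{t-1}(\beta)$ for each fixing $\beta\supseteq\alpha$ that settles $S$. By (5), we may assume $P_\beta\ne\emptyset$.

Step 2. *Such a fixing separates $X$ from $Y$.*

Let $G$ and $J$ be the projections of $P_\beta$ onto $X$ and $Y$. Then

$$G\times J\subseteq Z. \tag{6}$$

Indeed, a member of $F$ that lies on one side is activated by no point of $P_\beta$, and hence by no point of $G\times J$. For a member $e$ that meets both sides, $\beta$ fixes $w_{e_X}=0$ or $w_{e_Y}=0$. So no point of $G$ activates $e_X$, or no point of $J$ activates $e_Y$.

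Step 3. *The induction hypothesis applies to enlargements of $G$ and $J$.*

The sets $G$ and $J$ themselves may have large width. Put

$$G^*=\{\xi\in\{0,1\}^X:\{\xi\}\times J\subseteq Z\}.$$

By (6), $G\subseteq G^*$. The set $G^*$ is the solution set of

$$\{e_X:e\in F\text{ and some point of }J\text{ activates }e_Y\}.$$

For an assignment to an initial segment of $X$, its completions in $G^*$ are determined by its completions in $Z$. Since $J\ne\emptyset$, it has none in $G^*$ if it has none in $Z$. Thus $G^*$ has width at most $M$.

For each $\xi\in G^*$, the set $Z_\xi$ contains $J$ and has width at most $M$. It is the solution set of

$$\{e_Y:e\in F\text{ and }\xi\text{ activates }e_X\}.$$

Apply the induction hypothesis, with the fixing $\beta$, to $G^*$ and to each of these sets $Z_\xi$. At every point of $R_{t-1}(\beta)$,

$$x_X\in conv(G^*)\quad\text{and}\quad x_Y\in conv(Z_\xi)\ \text{ for every }\xi\in G^*.$$

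Write $x_X=\sum_{\xi\in G^*}\lambda_\xi\xi$ as a convex combination. Each point $(\xi,x_Y)$ lies in $conv(Z)$, and hence so does $x_I=\sum_\xi\lambda_\xi(\xi,x_Y)$. This proves the claim.

Now let $R$ be the projection of $R_{\lceil\log n\rceil}(\emptyset)$ onto the $x$ variables. It contains $P^{BIP}$ by (2). The claim, applied to all $n$ variables in an order that gives $F$ width at most $M$, shows that $R\subseteq P^F$. The definition of $R$ depends on neither $F$ nor the order.

By Lemma 3.2, each of the $\lceil\log n\rceil$ rounds multiplies the size bound by

$$O\big((2|\mathcal G|+1)^{d(1+2\log|\mathcal G|)}\big)=2^{O(k^2\log M\log^2n)}.$$

This gives the stated size.

For the last statement, include in $\mathcal G$ only sets of unbarred vertices. The argument above is unchanged for $F$ without barred vertices. Given $\beta$, let $W$ be the union of the sets $g$ with $w_g$ fixed to 1. Since $A\ge0$, the set $P_\beta$ is nonempty exactly when the incidence vector of $W$ satisfies $Ax\le b$ and $W$ contains no $g$ with $w_g$ fixed to 0. So the exact test takes time polynomial in $|\mathcal G|$ and the input length. The face $R_0(\beta)$ is found with $2|\mathcal G|$ such tests, and Lemma 3.1 supplies the rest of the construction. ∎

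Complementing all variables gives the constructive statement for covering programs and subhypergraphs with only barred vertices. For arbitrary GBIPs, a construction within this time would decide 3-satisfiability in quasi-polynomial time. The clauses of an unsatisfiable formula have an empty solution set, which forces $R=\emptyset$.

## 5. HYPERSTARS

For hyperstars, semidefinite programming reduces the size to a polynomial whose degree does not depend on $k$. Call a hyperstar *listed* if all of its edges belong to $E$. It has $\binom{s+p}{s}$ edges, so

$$\min(s,p)\le\log N. \tag{7}$$

When $s\le p$, the hub is the intersection of two edges, and a small moment matrix suffices. This part uses the standard inversion argument for moment matrices (Laurent (2003)). When $p<s$, the vertex set is the union of two edges, and a small disjunction suffices.

**Theorem 5.1.** Given a GBIP and a list $E$ of $N$ edges, one can construct, in time polynomial in $n$ and $N$, a semidefinite formulation of a relaxation $T$ with $T\subseteq P^F$ for every listed hyperstar $F$. In particular, $T$ satisfies (1) for all of them.

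**Proof.** Work first in $[0,1]^V$, with an independent coordinate $z_u$ for each vertex. Call a binary vector *free* if its support contains no listed edge. The vector $a(x)=(a_u(x))_{u\in V}$ is free for each $x\in P$. Two kinds of convex sets will be defined, each containing all free vectors.

For each $L=e'\cap e''$ with $e',e''\in E$, let $\mathcal M_L$ consist of $\emptyset$ and all subsets of the sets $e\setminus L$, where $e\in E$, $L\subseteq e$ and $|e\setminus L|\le\log N$. Then $|\mathcal M_L|\le N^2$. Introduce a variable $y_W$ for every union $W$ of two members of $\mathcal M_L$, and impose

$$
y_\emptyset=1,\qquad (y_{X\cup X'})_{X,X'\in\mathcal M_L}\succeq0,\qquad y_W=0\ \text{ if }L\cup W\text{ contains a listed edge}. \tag{8}
$$

Let $\Theta_L$ be the set of $z\in[0,1]^V$ such that $z_u=1$ for $u\in L$, and such that some solution of (8) has $y_{\{u\}}=z_u$ whenever $\{u\}\in\mathcal M_L$. Define

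$$T_L=conv\Big(\Theta_L\cup\bigcup_{u\in L}\{z\in[0,1]^V:z_u=0\}\Big).$$

A free vector either vanishes somewhere on $L$, or belongs to $\Theta_L$ with $y_W=\prod_{u\in W}z_u$. So $T_L$ contains all free vectors.

For each $U=e'\cup e''$ with $e',e''\in E$, let

$$E_U=\{e\in E:e\subseteq U,\ |U\setminus e|\le\log N\}.$$

Let $T^U$ be the convex hull of the binary vectors whose supports contain no member of $E_U$. To describe it, query the coordinates in $U$ in a fixed order. Stop when some member of $E_U$ has all coordinates fixed to 1, or when every member has a coordinate fixed to 0.

At an internal node, the coordinates fixed to 0 form a subset of $U\setminus e$ for some $e\in E_U$. There are at most $N^2$ such subsets, and the subset together with the depth determines the node. Hence $T^U$ is the convex hull of at most $2nN^2+1$ explicitly computed faces of the cube.

Let $T$ be the set of $x\in[0,1]^n$ for which $a(x)$ lies in every $T_L$ and every $T^U$. Then $P^{BIP}\subseteq T$. There are at most $2N^2$ of these sets, and the union construction in the proof of Lemma 3.2 gives each a formulation of polynomial size.

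Let $F$ be a listed hyperstar with hub $L$ and blades $B$. Let $K_F\subseteq[0,1]^V$ be the convex hull of the binary vectors whose supports contain no edge of $F$. Since $L\cup B$ is a fixing, $a(x)\in K_F$ implies $x\in P^F$. It remains to show that one of the constructed sets lies in $K_F$.

Case 1. Let $p<s$. Two $s$-subsets of $B$ cover $B$, so $U=L\cup B$ is a union of two listed edges. By (7), $F\subseteq E_U$. Hence $T^U\subseteq K_F$.

Case 2. Let $s\le p$. Then $B$ has two disjoint $s$-subsets, so $L$ is an intersection of two listed edges. By (7), $\mathcal M_L$ contains all subsets of $B$ of size at most $s$. The faces $z_u=0$ with $u\in L$ lie in $K_F$, so consider a point $z\in\Theta_L$ and its vector $y$.

Define a linear functional $\Lambda$ on multilinear polynomials in variables $\zeta_u$, $u\in B$, where products are reduced by $\zeta_u^2=\zeta_u$. Let $\Lambda(\prod_{u\in W}\zeta_u)$ be $y_W$ if $|W|<s$ and 0 otherwise. For any polynomial $q$, deleting its monomials of degree at least $s$ leaves $\Lambda(q^2)$ unchanged. After this deletion, $\Lambda(q^2)$ is a value of the quadratic form in (8), because $y_W=0$ for $W\subseteq B$ with $|W|\ge s$. Thus $\Lambda(q^2)\ge0$.

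For $W\subseteq B$, put

$$\lambda_W=\Lambda\Big(\prod_{u\in W}\zeta_u\prod_{u\in B\setminus W}(1-\zeta_u)\Big).$$

The polynomial in parentheses equals its own square, so $\lambda_W\ge0$. Moreover, $\lambda_W=0$ for $|W|\ge s$, and

$$\sum_W\lambda_W=1,\qquad\sum_{W\ni u}\lambda_W=z_u\quad(u\in B).$$

So the restriction of $z$ to $B$ is a convex combination of binary vectors with fewer than $s$ ones. Therefore $z\in K_F$, and $T_L\subseteq K_F$. ∎

The next result turns this formulation into an algorithm with exact guarantees in the bit model.

**Corollary 5.2.** Given a GBIP, a list $E$ and a rational point $x^*\in[0,1]^n$, one can in polynomial time either find a valid inequality of $P^{BIP}$ violated by $x^*$, or correctly assert that $x^*$ satisfies (1) for every listed hyperstar.

Consequently, if $P^{BIP}$ is described by $Ax\le b$, the bounds and the listed hyperstar inequalities, then the GBIP can be solved in polynomial time.

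**Proof.** Two results of Grötschel et al. (1988, Section 4.3) are used. For a convex body with a membership oracle and given inner and outer balls, weak linear optimization takes oracle-polynomial time. So does weak minimization of a convex function given by an approximate evaluation oracle. In both, the time is polynomial in the encoding length of the accuracy.

Let $K$ be one of the sets $T_L$ or $T^U$, and let $h_K(c)=\max_{z\in K}c^Tz$. We first show that $h_K$ can be evaluated to any accuracy in polynomial time. This is immediate for faces of the cube, so only $\Theta_L$ needs attention.

If $L$ contains a listed edge, $\Theta_L$ is empty. Otherwise, regard (8) as a system in the variables $y_W$ that its equations do not fix. All solutions satisfy $|y_W|\le1$ and $0\le y_{\{u\}}\le1$. If $W_0$ is empty or is the index of one of these variables, a solution is obtained by setting $y_W=1$ for $W\subseteq W_0$ and $y_W=0$ otherwise. These solutions are the vertices of a full-dimensional simplex, because their coordinates are triangular with respect to inclusion. The simplex supplies an inner ball of polynomial encoding length. Membership in (8) is decidable in polynomial time, so the first cited result applies.

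Let $q$ be a common denominator of the entries of $x^*$, and put $\delta=1/(2nq)$. Define the convex function

$$\phi_K(c)=h_K(c)-c^Ta(x^*).$$

Suppose $x^*$ violates (1) for a listed hyperstar $F$. The violation is at least $1/q$, and the coefficients of (1) are at most $n$. Divide its coefficient vector by $2n$ to obtain $c\in[0,\frac12]^V$. For the set $K\subseteq K_F$ found in the proof of Theorem 5.1, $\phi_K(c)\le-\delta$.

For every $K$, weakly minimize $\phi_K$ over $[-1,1]^V$ with accuracy $\delta/2$, obtaining a rational vector $c$. Then compute a rational $\gamma$ with $h_K(c)\le\gamma\le h_K(c)+\delta/4$. The inequality $c^Ta(x)\le\gamma$ is valid for $P^{BIP}$. If $x^*$ violates a listed hyperstar inequality, it violates at least one of these computed inequalities. This proves the first statement.

Under the last hypothesis, this routine and a check of the rows and bounds form a separation oracle for $P^{BIP}$. The equivalence of separation and optimization for rational polytopes (Grötschel et al. (1988, Theorem 6.4.9)) completes the proof. ∎

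The cut returned need not itself be a hyperstar inequality, so there is no conflict with the hardness of exact separation. The second statement includes the stable set problem in perfect graphs.

The final result shows that neither semidefiniteness nor the list can be dropped without cost. Both parts are consequences of known lower bounds. The notation $\tilde\Omega$ hides powers of $\log\log n$.

**Proposition 5.3.** Each of the following holds for a family of GBIPs with arbitrarily large $n$.

(a) There is a list of at most $n^2$ edges of size 3 such that every linear formulation of a relaxation satisfying all listed hyperstar inequalities has size $2^{\tilde\Omega(\log^2n)}$.

(b) Every linear formulation of a relaxation satisfying the hyperstar inequalities of $H_k$ for all $k$ has size $2^{\Omega(\sqrt n)}$.

**Proof.** For a graph $G$, take a variable $x_i$ for each vertex and one further variable $x_0$. Use the rows $x_0+x_i+x_j\le2$ for $ij\in E(G)$, and list the edges $\{0,i,j\}$. Given a relaxation, let $R'$ be its intersection with the face $x_0=1$ of the cube. Then $R'$ contains the incidence vectors of all stable sets of $G$.

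(a) Each clique $C$ with at least two vertices is the blade set of a listed hyperstar with hub $\{0\}$. So $R'$ satisfies $\sum_{i\in C}x_i\le1$ for every clique.

If $R'$ has a formulation with $r$ inequalities, Farkas' lemma writes the matrix $(1-|C\cap S|)$, indexed by cliques $C$ and stable sets $S$, as a sum of $r+1$ nonnegative matrices of rank at most one (Yannakakis (1991)). The disjoint pairs $(C,S)$ then form a union of $r+1$ rectangles. Balodis et al. (2021), strengthening Göös (2015), constructed graphs for which $2^{\tilde\Omega(\log^2n)}$ rectangles are required.

(b) Let $G$ be the line graph of the complete graph $K_v$, so that its stable sets are matchings. The edges of $K_v$ at one vertex are the blades of a hyperstar with hub $\{0\}$ and $s=2$. The edges within an odd vertex set $W$, with $|W|\ge3$, are the blades of one with $s=(|W|+1)/2$.

On $x_0=1$, these give the degree and odd-set inequalities. By Edmonds (1965), $R'$ is the matching polytope. Its linear formulations have size $2^{\Omega(v)}$ (Rothvoss (2017)), and $n=\binom v2+1$. ∎

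The hyperstars in (a) are 2-simple and have width at most 3. Thus, for fixed $d\ge2$ and lists of polynomial length, the exponent in Theorem 3.3 is optimal up to powers of $\log\log n$. The size in Theorem 4.1 cannot be made polynomial, even for $k=M=3$.

## 6. CONCLUSION AND FUTURE RESEARCH

The inequalities of a conflict subhypergraph can often be enforced without finding the subhypergraph or describing its facets. Quasi-polynomial linear formulations do this for all listed subhypergraphs with small branching trees, and for all subhypergraphs with small edges and narrow decision diagrams. For listed hyperstars, polynomial time suffices. These results concern worst-case complexity. The formulations are too large for direct use, and no computational study was made.

Several questions remain. For fixed $k,M\ge3$, the logarithm of the best size in Theorem 4.1 lies between $\tilde\Omega(\log^2n)$ and $O(\log^3n)$. It is also open whether that theorem extends to listed edges of unbounded size. Finally, a semidefinite formulation of polynomial size for all $d$-simple subhypergraphs, with $d$ fixed, would extend the theta body in the way that Theorem 3.3 extends Yannakakis's linear formulation.

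## REFERENCES

1. Aprile, M. and Faenza, Y. (2020). Extended formulations from communication protocols in output-efficient time. *Mathematical Programming*, 183: 41-59.
2. Atamtürk, A., Nemhauser, G.L., and Savelsbergh, M.W.P. (2000). Conflict graphs in solving integer programming problems. *European Journal of Operational Research*, 121(1): 40-55.
3. Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89: 3-44.
4. Balodis, K., Ben-David, S., Göös, M., Jain, S., and Kothari, R. (2021). Unambiguous DNFs and Alon-Saks-Seymour. *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*.
5. Becker, B., Behle, M., Eisenbrand, F., and Wimmer, R. (2005). BDDs in a branch and cut framework. *Lecture Notes in Computer Science*, 3503: 452-463.
6. Ben-Sasson, E. and Wigderson, A. (2001). Short proofs are narrow: Resolution made simple. *Journal of the ACM*, 48(2): 149-169.
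7. Bergman, D., Cire, A.A., van Hoeve, W.-J., and Hooker, J.N. (2016). *Decision Diagrams for Optimization*, Springer.
8. Bienstock, D. and Ozbay, N. (2004). Tree-width and the Sherali-Adams operator. *Discrete Optimization*, 1: 13-21.
9. Bienstock, D. and Zuckerberg, M. (2004). Subset algebra lift operators for 0-1 integer programming. *SIAM Journal on Optimization*, 15: 63-95.
10. Castro-Silva, D., de Oliveira Filho, F.M., Slot, L., and Vallentin, F. (2023). A recursive theta body for hypergraphs. *Combinatorica*, 43. arXiv:2206.03929.
11. Del Pia, A., Linderoth, J., and Zhu, H. (2021). On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556.
12. Easton, T., Hooker, K., and Lee, E. (2003). Facets of the independent set polytope. *Mathematical Programming*, 98: 177-199.
13. Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B: 125-130.
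14. Ehrenfeucht, A. and Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation*, 82: 231-246.
15. Eisenbrand, F., Fiorini, S., Rohwedder, L., and Wei, J. (2026). Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222.
16. Fiorini, S., Huynh, T., and Weltge, S. (2021). Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming*, 190: 467-482.
17. Fredman, M.L. and Khachiyan, L. (1996). On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, 21: 618-628.
18. Göös, M. (2015). Lower bounds for clique vs. independent set. *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*.
19. Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.
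20. Hooker, K. and Easton, T. (2007). Using hyperstars to create facial-defining inequalities of general binary integer programs. *International Journal of Operations Research*, 4(3): 138-145.
21. Karlin, A.R., Mathieu, C., and Nguyen, C.T. (2011). Integrality gaps of linear and semi-definite programming relaxations for knapsack. *Proceedings of IPCO 2011*. arXiv:1007.1283.
22. Laurent, M. (2003). A comparison of the Sherali-Adams, Lovász-Schrijver, and Lasserre relaxations for 0-1 programming. *Mathematics of Operations Research*, 28: 470-496.
23. Padberg, M. (1973). On the facial structure of set packing polyhedra. *Mathematical Programming*, 5: 199-215.
24. Peled, U.N. and Simeone, B. (1985). Polynomial-time algorithms for regular set-covering and threshold synthesis. *Discrete Applied Mathematics*, 12: 57-69.
25. Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6): Article 41.
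26. Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43: 441-466.
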